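\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}

\begin{document}

\title[A phase transition for the $L_1$-norm of kernel estimators]
{A phase transition in moderate deviations for the $L_1$-norm of
multivariate kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the event that the $L_1$-norm of a centered kernel density
estimator in $\R^d$ exceeds a fixed multiple of its mean. The kernel is
nonnegative, bounded and compactly supported, the density $f$ has a finite
moment of order greater than $d$, and the bandwidth satisfies $h\to0$,
$nh^d\to\infty$. The conditional behavior of the error is shown to depend on
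the dimension. For $d=1$ the error cancels when it is averaged over many
bandwidths. For $d\ge2$ the same happens if $f$ is bounded and the multiple is
close to one, but for large multiples almost all of the error survives
averaging over any fixed number of bandwidths. For $d\ge2$, under a condition
on the distribution of the values of $f$ which holds for normal densities, we
find the exact level above which a macroscopic displacement of mass has no
additional exponential cost. For the product cosine density, kernels even in
each coordinate and $nh^{d+4}\to c\in(0,\infty)$, the upper tail rate function
of the $L_1$-error is analytic if $d=1$ and, with at most one exceptional $c$,
is not analytic if $d\ge2$.
\end{abstract}

\subjclass{Primary 60F10; secondary 62G07, 60G60, 82B26}

\maketitle

\noindent Consider independent copies $X_1,X_2,\ldots$ of a random vector
$X\in\R^d$ having density $f$, and the kernel estimator
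\[
f_n(x)\df\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad K_h(u)\df h^{-d}K(u/h).
\]
Throughout the paper $K$ is a bounded Borel function such that
\begin{equation}
K\ge0,\qquad \int K(u)\,du=1,\qquad K=0\ \mbox{ outside }[-1/2,1/2]^d,
\label{K}
\end{equation}
while the bandwidth $h=h_n\le1$ and the density satisfy
\begin{equation}
h\to0,\qquad nh^d\to\infty,\qquad \E|X|^b<\infty\ \mbox{ for some }b>d.
\label{h}
\end{equation}
The last condition implies $\int\sqrt f<\infty$. We write $\|\cdot\|$,
$\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms in $L_1(\R^d)$, $L_2(\R^d)$
and $L_\infty(\R^d)$. Put
\[
\zeta_n\df\sqrt{nh^d}\,(f_n-\E f_n),\qquad
\xi(x)\df\int K(x-y)\,W(dy),
\]
where $W$ is a Gaussian white noise on $\R^d$ and a measurable version of
$\xi$ is taken.

The study of the distribution of the $L_1$-error goes back to Devroye and
Gy\"orfi \cite{dg}. Devroye \cite{d} showed that
$\|f_n-f\|/\E\|f_n-f\|\to1$ in probability. Asymptotic normality for regular
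densities was obtained by M.~Cs\"org\H{o} and Horv\'ath \cite{ch} and by
Horv\'ath \cite{ho}. The Poissonization method of Beirlant and Mason \cite{bm}
led to the following result, in which neither $K\ge0$ nor the moment condition
is needed. For a functional version see Gin\'e, Mason and Zaitsev \cite{gmz}.

\begin{theorem}[Mason, see {\cite[Theorem 8.9]{el}}]\label{tM}
If $d=1$, $h\to0$ and $nh^2\to\infty$, then
$h^{-1/2}(\|\zeta_n\|-\E\|\zeta_n\|)$ converges in distribution to the
centered normal law with variance
$\int\mathrm{cov}(|\xi(0)|,|\xi(x)|)\,dx$.
\end{theorem}

Zaitsev \cite{z1} proved that the tails in Theorem \ref{tM} are equivalent to
the normal ones in a growing zone, and in \cite{z2} he computed such zones for
densities with power-type singularities. These results concern deviations
$\|\zeta_n\|-\E\|\zeta_n\|$ of order $o(h^{1/3})$ at most. Such deviations are
made up of many small, nearly independent local contributions. On the other
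side, Louani \cite{lo}, Lei, Wu and Xie \cite{lwx} and Gao \cite{g} found the
logarithmic asymptotics for deviations which are much larger than the mean.
There the rate function is that of a displacement of the mass of the sample
from one set to another.

This paper deals with the range lying in between, that is, with the events
$\{\|\zeta_n\|\ge t\}$ for fixed $t$. Our purpose is to find how the first
mechanism gives way to the second. It turns out that for $d=1$ no displacement
of mass appears at any finite level $t$, whereas for $d\ge2$ it appears at a
finite level, in the way spontaneous magnetization appears in a ferromagnet.

To state the results, let $V_N\df[0,N)^d$ and define
\begin{gather}
p(\theta,\beta)\df\lim_{N\to\infty}N^{-d}\log\E\exp\int_{V_N}
\big(\theta|\xi(x)|+\beta\xi(x)\big)\,dx,\label{p}\\
L(\lambda,\beta)\df\int p\big(\lambda\sqrt{f(x)},\beta\sqrt{f(x)}\big)\,dx,
\qquad L(\lambda)\df L(\lambda,0).\nonumber
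\end{gather}
Let $\mu(y)\df\E|\xi(0)+y|$ and $\mu\df\mu(0)=\sqrt{2/\pi}\,\|K\|_2$. For
$a\in\R$ set
\begin{equation}
t_a\df\int\sqrt f\,\mu(a\sqrt f),\qquad
I_a(t)\df\max_{\lambda\ge0,\ \beta\in\R}
\{\lambda t+\beta a-L(\lambda,\beta)\}-\frac{a^2}2.
\label{I}
\end{equation}
The parameter $a$ will account for the bias in Corollary \ref{c1}. The next
lemma explains the role of these quantities.

\begin{lemma}\label{l1}
The functions $p$ and $L$ are well defined, finite, convex, and even in
$\beta$. For every $a\in\R$ we have $\|\zeta_n+af\|\to t_a$ in probability,
$\E\|\zeta_n+af\|\to t_a$, and
\[
h^d\log\PP\{\|\zeta_n+af\|\ge t\}\to-I_a(t),\qquad t\in\R.
\]
The function $I_a$ is finite and convex, and $I_a(t)\ge(t-t_a)^2/2$ for
$t\ge t_a$.
\end{lemma}

For $t>t_0$, denote by $\PP_{n,t}$ the conditional probability given
$\{\|\zeta_n\|\ge t\}$. By Lemma~\ref{l1}, $\|\zeta_n\|\to t$ under
$\PP_{n,t}$. A sequence $P_n$ is called \emph{exponentially small} if
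$\limsup h^d\log P_n<0$. For $u\in L_1(\R^d)$ and $\delta>0$, let
\[
S_\delta(u)\df\sum_{j\in\mathbf Z^d}\Big|\int_{\delta(j+V_1)}u(x)\,dx\Big|
\le\|u\|.
\]
Thus $S_{Mh}(\zeta_n)$ is the part of the error which remains after averaging
over cubes with a side of $M$ bandwidths. Here and below $M$ is a positive
integer which does not depend on $n$. We call a level $t>t_0$
\emph{disordered} if, for every $\varepsilon>0$ and all sufficiently large
$M$, the probability $\PP_{n,t}\{S_{Mh}(\zeta_n)\ge\varepsilon\}$ is
exponentially small. We call it \emph{ordered} if there is a $v>0$ such that
$\PP_{n,t}\{S_{Mh}(\zeta_n)\le v\}$ is exponentially small for every $M$.

\begin{theorem}\label{t2}
Assume $(\ref{K})$ and $(\ref{h})$.

{\rm(i)} If $d=1$, then all levels $t>t_0$ are disordered.

{\rm(ii)} If $d\ge2$ and $0<\varepsilon<1$, then all sufficiently large levels
$t$ are ordered, with $v=(1-\varepsilon)t$.

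{\rm(iii)} Let $d\ge2$. If $\|f\|_\infty<\infty$, then all levels $t>t_0$
sufficiently close to $t_0$ are disordered. If $\|f\|_\infty=\infty$, then all
levels $t>t_0$ are ordered.
\end{theorem}

The source of this dichotomy is a property of the Gaussian field $\xi$. Put
\[
m(\theta)\df\lim_{\beta\downarrow0}\frac{p(\theta,\beta)-p(\theta,0)}\beta,
\qquad\theta\ge0.
\]

\begin{theorem}\label{t3}
Under $(\ref{K})$ we have $0\le m(\theta)\le\theta$. If $d=1$, then $p$ is
real-analytic on $\R^2$ and $m\equiv0$. If $d\ge2$, then $m(\theta)=0$ for all
sufficiently small $\theta$, and $m(\theta)/\theta\to1$ as $\theta\to\infty$.
\end{theorem}

Hence, for $d\ge2$, the constant
\[
\theta_*=\theta_*(K)\df\sup\{\theta:\ m=0\mbox{ almost everywhere on }
(0,\theta)\}
\]
is positive and finite. For $t>t_0$, let $\lambda_t>0$ be the smallest point
at which the maximum $I_0(t)=\max_{\lambda\ge0}\{\lambda t-L(\lambda)\}$ is
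attained. Introduce the finite measures
\[
\nu_\lambda(B)\df\int_B\sqrt{f(x)}\;m\big(\lambda\sqrt{f(x)}\big)\,dx .
\]
They determine how much mass can be moved into a fixed set $B$ at no additional
exponential cost.

\begin{theorem}\label{t4}
Assume $(\ref{K})$, $(\ref{h})$ and $d\ge2$. Let the distribution of $f(X)$ be
equivalent to the Lebesgue measure on $(0,\|f\|_\infty)$. Then $L(\lambda)$ is
continuously differentiable. The level
\[
t_*\df L'\big(\theta_*\|f\|_\infty^{-1/2}\big)
\]
belongs to $(t_0,\infty)$ if $\|f\|_\infty<\infty$, and equals $t_0$
otherwise. Let $t>t_0$, let $B$ be a Borel set whose boundary has Lebesgue
measure zero, and put
$v_*=\min\{\nu_{\lambda_t}(B),\nu_{\lambda_t}(B^c)\}$. Then the probability
\[
\PP_{n,t}\Big\{\int_B\zeta_n(x)\,dx\ge v\Big\}
\]
is exponentially small for $v>v_*$, and equals $\exp\{o(h^{-d})\}$ for
$v<v_*$. If $t\le t_*$, then $v_*=0$ for every $B$ and the level $t$ is
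disordered. If $t>t_*$, then $v_*>0$ for some half-space $B$.
\end{theorem}

The transition can also be seen in the tail probabilities alone.

\begin{theorem}\label{t5}
Assume $(\ref{K})$ and $(\ref{h})$. If $d\ge2$, then, for every $a$,
\begin{equation}
I_a(t)=I_0(t)-a^2/2\quad\mbox{for all sufficiently large }t,\label{pin}
\end{equation}
and there is at most one $a\ge0$ for which $I_a$ is real-analytic on
$(t_a,\infty)$. If $d=1$ and $f$ is continuous with compact support, then
$I_a$ is real-analytic on $(t_a,\infty)$ for every $a$.
\end{theorem}

\begin{corollary}\label{c1}
Let $f(x)=\prod_{j=1}^d\frac\pi2\cos\pi x_j$ on $[-1/2,1/2]^d$ and $f=0$
elsewhere. Let $K$ satisfy $(\ref{K})$ and be even in each coordinate, and let
$nh^{d+4}\to c\in(0,\infty)$. Then, for $u>1$, the limit
\[
J_c(u)\df-\lim_{n\to\infty}h^d\log\PP\{\|f_n-f\|\ge u\,\E\|f_n-f\|\}
\]
exists and is positive and finite. If $d=1$, then $J_c$ is real-analytic on
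$(1,\infty)$ for every $c$. If $d\ge2$, this is so for at most one value of
$c$.
\end{corollary}

Three questions are left open. We do not prove that every level $t>t_*$ is
ordered. We do not prove that the order persists with probability tending to
one on cubes of fixed size; for fixed sets we have only Theorem~\ref{t4}.
Finally, we do not exclude the exceptional value in Theorem \ref{t5}, so the
analyticity of $I_0$ itself is not decided for $d\ge2$.

Several ideas of the proofs come from statistical mechanics. Transfer
operators, high temperature expansions and the connection between spontaneous
magnetization and flat pieces of rate functions are classical, see \cite{fv}.
We use the contour argument of Peierls \cite{pe}, and the plan of first
estimating the probability of an arbitrary set of bad edges follows Glimm,
Jaffe and Spencer \cite{gjs}. A related coarse graining is used for Kac
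potentials, see \cite{cp}. The field $\xi$ with the weight
$\exp\{\theta\int|\xi|\}$ is not a system with pair interaction, and we have
no reflection positivity for a general kernel. The step which replaces these
properties is Lemma \ref{l4}. It is an analogue of the first inequality of
Griffiths \cite{gr}, and we derive it from the four functions theorem of
Ahlswede and Daykin \cite{ad}. We shall first prove Theorem \ref{t3}, then
pass from the field $\xi$ to the sample, and finally deduce the other results.
\medskip

We begin with some notation and standard facts. The letter $C$ denotes
constants depending only on $d$, $K$ and $b$, and $|D|$ is the Lebesgue
measure of a set $D$. Distances and neighborhoods are taken in the maximum
norm, and $D^\delta$ is the closed $\delta$-neighborhood of $D$. The covariance
$r(x)=\int K(u)K(u+x)\,du$ of $\xi$ is continuous and nonnegative, vanishes
outside $(-1,1)^d$, and has integral one. Restrictions of $\xi$ to sets at
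mutual distances at least one are independent. Write
$K^*u(y)=\int K(x-y)u(x)\,dx$. For bounded $u$ with bounded support,
\[
\int u\,\xi=W(K^*u),\qquad
\|K^*u\|_2^2=\iint r(x-y)u(x)u(y)\,dx\,dy\le\|u\|_2^2,
\]
and $K*K^*u=r*u$. The Cameron--Martin formula reads
\begin{equation}
\E e^{W(\phi)}\Psi(\xi)=e^{\|\phi\|_2^2/2}\,\E\Psi(\xi+K*\phi),\qquad
\phi\in L_2,\quad\Psi\ge0.\label{CM}
\end{equation}
If a functional $U$ of $W$ changes by at most $\varkappa\|\phi\|_2$ when any
$\phi\in L_2$ is added to $W$, then, by Gaussian concentration \cite{le}, for
$\lambda\in\R$ and $x>0$,
\begin{equation}
\log\E e^{\lambda U}\le\lambda\E U+\lambda^2\varkappa^2/2,\qquad
\PP\{U\ge\E U+x\}\le e^{-x^2/2\varkappa^2}.\label{conc}
\end{equation}
In particular, for bounded $w$ with bounded support,
\begin{equation}
\log\E\exp\int w\,|\xi+y|\le\mu(y)\int w+\|w\|_2^2/2.\label{G}
\end{equation}
Further, for random variables $U,U'$ with all exponential moments finite and
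for $R\ge1$,
\begin{equation}
\big|\log\E e^{U'}-\log\E e^U\big|\le\frac2R\log\E e^{|U|+R|U'-U|}.\label{H}
\end{equation}
Indeed, the function $k(\tau)=\log\E e^{U+\tau(U'-U)}$ is convex, and on
$[-R,R]$ its modulus does not exceed the last logarithm. It remains to note
that $k(1)-k(0)$ lies between $(k(0)-k(-R))/R$ and $(k(R)-k(0))/R$.

For $z=(\theta,\beta,\gamma)\in\R^3$ and $u\in L_1$, put $[z]=|z|+|z|^2$ and
\[
H_z(u)\df\theta\|u\|+\beta\int u+\gamma S_M(u),\qquad
q_N(z)\df N^{-d}\log\E\exp H_z(\xi\one_{V_{N-1}}).
\]

\begin{lemma}\label{l2}
The limit $p_M(z)=\lim_{N\to\infty}N^{-d}\log\E\exp H_z(\xi\one_{V_N})$ exists.
It is convex, $p_M(\theta,\beta,0)=p(\theta,\beta)=p(\theta,-\beta)$, and, for
$N$ divisible by $M$,
\begin{equation}
|p_M(z)|\le C[z],\qquad|p_M(z)-q_N(z)|\le C[z]N^{-1/2}.\label{q}
\end{equation}
Moreover, for $\gamma\ge0$,
\begin{equation}
\limsup_{M\to\infty}p_M(\theta,0,\gamma)\le p(\theta,\gamma).\label{pM}
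\end{equation}
\end{lemma}

\begin{proof}
Let $M$ divide $N$, let $N'\ge N^2$ and $D=V_{N'}$. Denote by $D'$ the union of
the cubes $Nj+V_{N-1}$, $j\in\mathbf Z^d$, for which $Nj+V_N\subset D$. Then
$|D\setminus D'|\le2d|D|/N$ and, by independence,
\[
\log\E\exp H_z(\xi\one_{D'})=\lfloor N'/N\rfloor^dN^dq_N(z).
\]
Apply (\ref{H}) with $R=\sqrt N$, and then (\ref{G}) with
$w=C|z|(\one_D+R\one_{D\setminus D'})$. We see that the last logarithm differs
from $\log\E\exp H_z(\xi\one_D)$ by at most $C[z]\,|D|N^{-1/2}$. Letting first
$N'\to\infty$ and then $N\to\infty$, we obtain the existence of the limit
together with the second bound in (\ref{q}). The first bound follows from
(\ref{G}), and evenness follows from the symmetry of $\xi$. For $N=M$ we have
$S_M(\xi\one_{V_{M-1}})=|\int_{V_{M-1}}\xi|$. Since
$e^{|x|}\le e^x+e^{-x}$, this gives
$q_M(\theta,0,\gamma)\le q_M(\theta,\gamma,0)+M^{-d}\log2$, and (\ref{pM})
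follows from (\ref{q}).
\end{proof}

\begin{lemma}\label{l3}
For all $\theta,\beta\in\R$,
\begin{align}
p(\theta,\beta)&=\frac{\beta^2}2+\lim_{N\to\infty}N^{-d}
\log\E\exp\Big\{\theta\int_{V_N}|\xi+\beta|\Big\}\label{shift}\\
&\le\beta^2/2+\theta\mu(\beta)+\theta^2/2.\nonumber
\end{align}
For $\theta>0$ and all $\beta,y\in\R$,
\begin{equation}
p(\theta,\beta)>\theta\mu(y)+\beta y-y^2/2.\label{strict}
\end{equation}
Also, $\liminf_{\theta\downarrow0}\theta^{-2}(p(\theta,0)-\mu\theta)>0$.
\end{lemma}

\begin{proof}
Use (\ref{CM}) with $\phi=\beta K^*\one_{V_N}$. The function $r*\one_{V_N}$
takes values in $[0,1]$, and on $V_N$ it equals one outside a set of measure
$O(N^{d-1})$. This proves the equality in (\ref{shift}). The inequality follows
from (\ref{G}).

Now let $N$ be even and $D=(V_N)^{1/2}$ be the $1/2$-neighborhood of $V_N$.
Since $K*\one_D=1$ on $V_N$, the Cameron--Martin shift of $W$ by $y\one_D$
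shows that the expectation in (\ref{p}) equals
\[
e^{-y^2|D|/2}\,\E\exp\Big\{\int_{V_N}\big(\theta|\xi+y|+\beta(\xi+y)\big)
-yW(\one_D)\Big\}.
\]
Divide $V_N$ into cubes of side $2$, and let $Z_j$ be the values of $\xi$ at
their centers. They are independent, and on the $j$th cube the field is
independent of all $Z_i$ with $i\ne j$. Also
$\mathrm{cov}(W(\one_D),Z_j)=1$. Hence the conditional expectation of the
exponent, given all the $Z_j$, is $\sum_j\Phi(Z_j)$, where
\[
\Phi(z)=\int_{(-1,1)^d}\E\big(\theta|\xi(x)+y|+\beta(\xi(x)+y)\,\big|\,
\xi(0)=z\big)\,dx-\frac{yz}{r(0)}.
\]
By Jensen's inequality,
$p(\theta,\beta)\ge2^{-d}\log\E e^{\Phi(\xi(0))}-y^2/2$. We have
$\E\Phi(\xi(0))=2^d(\theta\mu(y)+\beta y)$. For $\theta>0$ the function $\Phi$
is not constant, because $\Phi(z)+\Phi(-z)\to\infty$ as $z\to\infty$. This
gives (\ref{strict}). For $\beta=y=0$, the function $\Phi$ is $\theta$ times a
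fixed nonconstant function, which gives the last assertion.
\end{proof}

By (\ref{q}), the function $L$ is finite, and $L(0,\beta)=\beta^2/2$.
Integrating the bounds of Lemma \ref{l3}, we get, for all $a$ and $\beta$,
\begin{align}
L(\lambda,a)&\le a^2/2+\lambda t_a+\lambda^2/2,&&\lambda\in\R,\label{L1}\\
L(\lambda,\beta)&>\lambda t_a+\beta a-a^2/2,&&\lambda>0,\label{L2}\\
L(\lambda,\beta)&\ge(\lambda+|\beta|)^2/2,&&\lambda\ge0.\label{L3}
\end{align}
The last bound follows from (\ref{L2}) with $a=\pm(\lambda+|\beta|)$, since
$t_a\ge|a|$.
\medskip

We turn to the main part of the argument, which concerns large $\theta$. For an
integer $N$ and $\theta\ge0$, put
\[
F\df\int_{V_N}|\xi|,\qquad Z(\theta)\df\E e^{\theta F},\qquad
d\PP_\theta\df Z(\theta)^{-1}e^{\theta F}\,d\PP.
\]
For a Borel set $A\subset V_N$ and a measurable $u:A\to[-1,1]$, extended by
zero, define
\[
\mathcal D_A(u)\df\int_A\int_Ar(x-y)\big(1-u(x)u(y)\big)\,dx\,dy
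=\|K^*\one_A\|_2^2-\|K^*u\|_2^2.
\]

\begin{lemma}\label{l4}
For all such nonrandom $A$ and $u$,
\[
\E\exp\Big\{\theta\int_Au\,\xi+\theta\int_{V_N\setminus A}|\xi|\Big\}
\le Z(\theta)\,e^{-\theta^2\mathcal D_A(u)/2}.
\]
\end{lemma}

\begin{proof}
Let $D=V_N\setminus A$. We claim that if $\phi,\chi\in L_2$ and
$|\phi|\le\chi$, then
\begin{equation}
\E\exp\Big\{\theta\int_D|\xi+K*\phi|\Big\}\le
\E\exp\Big\{\theta\int_D|\xi+K*\chi|\Big\}.\label{mon}
\end{equation}
Let $e_1,\ldots,e_k$ be the $L_2$-normalized indicators of the dyadic cubes of
side $2^{-j}$ which meet the $1$-neighborhood of $D$. For $x\in\R^k$, put
$G(x)=\theta\int_D|\sum_ix_i\,K*e_i|$. This function is even and convex. Denote
by $\vee$ and $\wedge$ the coordinatewise maximum and minimum. If $l$ is a
linear form with nonnegative coefficients, then $l(x)$ and $l(x')$ lie between
$l(x\wedge x')$ and $l(x\vee x')$, and the two pairs have equal sums. As
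$K\ge0$ and the modulus is convex, it follows that
\[
G(x)+G(x')\le G(x\vee x')+G(x\wedge x').
\]
For $v\in\R^k$, let $\bar v=(|v_1|,\ldots,|v_k|)$,
$g_v(x)=(2\pi)^{-k/2}\exp\{G(x)-|x-v|^2/2\}$ and $\Psi(v)=\int g_v$. Since
$v_i(x_i-x_i')\le|v_i|\,|x_i-x_i'|$, we have
\[
g_v(x)\,g_{-v}(x')\le g_{\bar v}(x\vee x')\,g_{-\bar v}(x\wedge x')\quad
\mbox{for all }x,x'.
\]
The four functions theorem, in the form of Karlin and Rinott
\cite[Theorem 2.1]{kr}, states that such an inequality between four
nonnegative functions on $\R^k$ implies the same inequality between their
integrals. So $\Psi(v)\Psi(-v)\le\Psi(\bar v)\Psi(-\bar v)$, that is,
$\Psi(v)\le\Psi(\bar v)$, because $\Psi$ is even. The function $\Psi$ is also
convex, being the convolution of $e^G$ with the normal density. Its maximum
over a box $\prod_i[-w_i,w_i]$ is therefore attained at a vertex, and equals
$\Psi(w)$.

Take $v_i=\int\phi e_i$ and $w_i=\int\chi e_i$. We obtain (\ref{mon}) with $W$,
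$\phi$ and $\chi$ replaced by their projections on the span of the $e_i$. As
$j\to\infty$, the exponents converge in mean to those in (\ref{mon}), and their
exponential moments of all orders stay bounded by (\ref{conc}). This proves
(\ref{mon}).

Now take $\phi=\theta K^*u$ and $\chi=\theta K^*\one_A$. By (\ref{CM}),
(\ref{mon}) and (\ref{CM}) again, the expectation in the lemma does not exceed
\[
e^{(\|\phi\|_2^2-\|\chi\|_2^2)/2}\,
\E\exp\Big\{\theta\int_A\xi+\theta\int_D|\xi|\Big\}
\le e^{-\theta^2\mathcal D_A(u)/2}Z(\theta).\qedhere
\]
\end{proof}

Fix $0<\delta<1$ and an integer $\ell\ge2$ such that $\ell^{-d}\le\delta$ and
$r\ge r(0)/2$ on $[-2/\ell,2/\ell]^d$. Divide $V_N$ into cubes of side
$1/\ell$, called \emph{cells}. An \emph{edge} is a pair of cells with a common
face. Let $s(x)=1$ if $\xi(x)\ge0$ and $s(x)=-1$ otherwise, and let $s_\Delta$
be the mean value of $s$ over a set $\Delta$. An edge $\{\Delta,\Delta'\}$ is
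\emph{bad} if $s_\Delta s_{\Delta'}\le1-\delta$, and \emph{good} otherwise.

\begin{lemma}\label{l5}
For every $q>0$ there is a $\theta_1$, not depending on $N$, such that for
$\theta\ge\theta_1$ and any set $\Gamma$ of $k$ edges
\[
\PP_\theta\{\mbox{all edges of }\Gamma\mbox{ are bad}\}\le q^k.
\]
\end{lemma}

\begin{proof}
Let $k\ge1$, $\theta\ge1$, and let $A$ be the union of the cells occurring in
$\Gamma$. There are at most $2k$ of them. The integrand in $\mathcal D_A$ is
nonnegative. So, if all edges of $\Gamma$ are bad, then
\begin{equation}
\mathcal D_A(s)\ge\kappa k,\qquad\kappa\df r(0)\,\ell^{-2d}\delta.\label{D}
\end{equation}

We need a crude bound for an event $\mathcal E$ determined by the restriction
of $\xi$ to $A$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ is generated by the
noise in the $1/2$-neighborhood of $A$ and $\xi_2$ by the remaining noise. The
field $\xi_1$ vanishes outside a set of measure $Ck$. Hence $U=\|\xi_1\|$ has
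$\E U\le Ck$ and satisfies (\ref{conc}) with $\varkappa^2\le Ck$. The pair
$(\mathcal E,U)$ is independent of $\xi_2$, and
$|F-\int_{V_N}|\xi_2||\le U$. Therefore
\begin{equation}
\PP_\theta\{\mathcal E\}\le
\frac{\E\one_{\mathcal E}\,e^{\theta U}}{\E e^{-\theta U}}
\le\PP\{\mathcal E\}^{1/2}e^{C\theta^2k}.\label{crude}
\end{equation}

Let $\eta>0$. For a cell $\Delta$, the operator $K^*:L_2(\Delta)\to L_2(\R^d)$
is Hilbert--Schmidt, and hence compact. Thus there is a family of
$n(\eta)<\infty$ functions $\Delta\to\{-1,1\}$ such that any measurable
function $\Delta\to\{-1,1\}$ differs from one of them by a $w$ with
$\|K^*w\|_2\le\eta$. Combining translates of these functions, we get a
nonrandom family $\mathcal N$ of at most $n(\eta)^{2k}$ functions on $A$. Let
$\mathcal W$ be the class of all $w:A\to[-2,2]$ such that
$\|K^*(w\one_\Delta)\|_2\le\eta$ for each cell $\Delta\subset A$. Then there
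is always a $u\in\mathcal N$ with $s\one_A-u\in\mathcal W$.

A point belongs to the supports of at most $(\ell+2)^d$ of the functions
$K^*(w\one_\Delta)$. So $\|K^*w\|_2\le C_1\eta\sqrt k$ for $w\in\mathcal W$,
where $C_1^2=2(\ell+2)^d$. It follows that the above $u$ satisfies
\[
|\mathcal D_A(s)-\mathcal D_A(u)|\le2|A|^{1/2}C_1\eta\sqrt k\le3C_1\eta k,
\qquad\int_A|\xi|\le\int_Au\,\xi+R,
\]
where $R=\sup_{w\in\mathcal W}\int w\,\xi$. We have $\E R\le4\mu k$, and $R$
satisfies (\ref{conc}) with $\varkappa=C_1\eta\sqrt k$. For
$\theta\ge64\mu/\kappa$, this yields
\[
\PP\{R\ge\kappa\theta k/8\}\le\exp\{-\kappa^2\theta^2k/(512\,C_1^2\eta^2)\}.
\]
In view of (\ref{crude}), we can fix $\eta$, independently of $\theta$, $k$ and
$N$, so small that $3C_1\eta\le\kappa/2$ and
$\PP_\theta\{R\ge\kappa\theta k/8\}\le e^{-\theta^2k}$.

If (\ref{D}) holds and $R<\kappa\theta k/8$, then
\[
e^{\theta F}\le e^{\kappa\theta^2k/8}
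\sum_{u\in\mathcal N:\ \mathcal D_A(u)\ge\kappa k/2}
\exp\Big\{\theta\int_Au\,\xi+\theta\int_{V_N\setminus A}|\xi|\Big\}.
\]
By Lemma \ref{l4}, the probability in question is thus at most
$e^{-\theta^2k}+n(\eta)^{2k}e^{-\kappa\theta^2k/8}$. If $\theta$ is large
enough, this does not exceed $q^k$ for any $k\ge1$.
\end{proof}

Denote by $m_M(\theta)$ the left derivative of
$\gamma\mapsto p_M(\theta,0,\gamma)$ at $\gamma=0$. It is nonnegative, as this
function is nondecreasing.

\begin{lemma}\label{l6}
Let $d\ge2$ and $0<\varepsilon<1$. There is a $\theta_2=\theta_2(\varepsilon)$
such that $m_M(\theta)\ge(1-\varepsilon)\theta$ for all $\theta\ge\theta_2$ and
all $M$.
\end{lemma}

\begin{proof}
Take $\delta=(\varepsilon/13)^2$ and let $N$ run over the multiples of $M$.
Divide $V_N$ into $(N/M)^d$ cubes $Q$ of side $M$. Let $Y_Q\in[0,1]$ be the
proportion of ordered pairs of cells in $Q$ which are distinct and are not
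joined within $Q$ by a path of good edges.

Given two cells of $Q$, pass from one to the other by changing one coordinate
at a time. If the two cells are not joined, then some two consecutive cells
$\Delta,\Delta'$ of this chain are not joined in a fixed two-dimensional
coordinate section of $Q$ containing both. The section is a square grid with
$M\ell$ rows. So this grid contains a minimal set $\Gamma$ of edges separating
$\Delta$ from $\Delta'$, all of them bad. Its removal leaves two components.
By planar duality, $\Gamma$ corresponds to a self-avoiding path in the dual
lattice, which is closed or has both ends on the boundary.

If $\Gamma$ has $k$ edges, then it lies within $k$ steps, in each coordinate,
of $\Delta$ or of $\Delta'$. This is trivial for $k\ge M\ell$. For $k<M\ell$
there are rows and columns containing no edge of $\Gamma$, and all of them
belong to one component. The other component then meets at most $k$ consecutive
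rows and $k$ consecutive columns. It contains $\Delta$ or $\Delta'$, and also
an end of every edge of $\Gamma$, which proves the claim. Consequently, for a
given pair of cells in $Q$ there are at most $Ck^23^k$ possible sets $\Gamma$
with $k$ edges.

Choose $q$ with $\sum_{k\ge1}Ck^2(3q)^k\le\delta$ and apply Lemma \ref{l5}.
Sets $\Gamma$ belonging to different cubes $Q$ are disjoint. Hence, for
$\theta\ge\theta_1$ and distinct cubes $Q_1,\ldots,Q_j$, we have
$\mathbf E_\theta\,Y_{Q_1}\cdots Y_{Q_j}\le\delta^j$. Since $e^y\le1+2y$ on
$[0,1]$, we get
$\mathbf E_\theta\exp\sum_QY_Q\le(1+2\delta)^{(N/M)^d}$, and so
\begin{equation}
\PP_\theta\Big\{\sum_QY_Q\ge3\delta(N/M)^d\Big\}\le e^{-\delta(N/M)^d}.
\label{e1}
\end{equation}

Next, $\log Z(\theta)\le N^d(\mu\theta+\theta^2/2)$ by (\ref{G}), while
$F\ge\int_{V_N}\xi$ gives $\log Z(\theta)\ge N^d(\theta^2/2+o(1))$. Therefore
\begin{align}
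\PP_\theta\{F\le(1-\delta)\theta N^d\}
&\le e^{\delta(1-\delta)\theta^2N^d}Z((1-\delta)\theta)/Z(\theta)\nonumber\\
&\le\exp\{N^d(\mu\theta-\delta^2\theta^2/2+o(1))\}.\label{e2}
\end{align}
The variable $F_2=\|\xi\one_{V_N}\|_2$ satisfies (\ref{conc}) with
$\varkappa=1$, and $\E F_2\le\|K\|_2N^{d/2}$. For $\theta\ge\|K\|_2\ge\mu$, the
Cauchy--Schwarz inequality and $Z(\theta)\ge1$ give
\begin{equation}
\PP_\theta\{F_2\ge4\theta N^{d/2}\}\le e^{-9\theta^2N^d/4}Z(2\theta)^{1/2}
\le e^{-\theta^2N^d/4}.\label{e3}
\end{equation}
Put $\theta_2=\max\{\theta_1,\|K\|_2,4\mu/\delta^2\}$. It does not depend on
$M$. For $\theta\ge\theta_2$ and large $N$, the three events in
(\ref{e1})--(\ref{e3}) have total probability at most $e^{-cN^d}$, where
$c=c(M,\theta,\delta)>0$.

Suppose that none of these events occurs. For distinct cells joined by good
edges we have $s_\Delta s_{\Delta'}\ge1-2\delta$, and the proportion of pairs
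with $\Delta=\Delta'$ is at most $\delta$. As $s_Q^2$ is the mean of
$s_\Delta s_{\Delta'}$ over all pairs, $1-s_Q^2\le3\delta+2Y_Q$. Hence
\[
\sum_Q\int_Q(s-s_Q)^2=M^d\sum_Q(1-s_Q^2)\le9\delta N^d.
\]
Writing $S=S_M(\xi\one_{V_N})$, we obtain
\[
F-S\le\sum_Q\int_Q(s-s_Q)\,\xi\le3\sqrt\delta\,N^{d/2}F_2
\le12\sqrt\delta\,\theta N^d,
\]
so that $S\ge(1-\varepsilon)\theta N^d$. We conclude that, for $\gamma>0$,
\[
\mathbf E_\theta\,e^{-\gamma S}\le e^{-\gamma(1-\varepsilon)\theta N^d}
+e^{-cN^d}.
\]
For $\gamma\le c/\theta$ this gives
$p_M(\theta,0,-\gamma)\le p(\theta,0)-\gamma(1-\varepsilon)\theta$, as
required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Convexity and evenness give $m\ge0$. By (\ref{shift}),
$p(\theta,\beta)\le p(\theta,0)+\theta|\beta|+\beta^2/2$, so
$m(\theta)\le\theta$.

Let $d\ge2$ and $\theta\ge\theta_2(\varepsilon)$. By Lemma \ref{l6} and
convexity, $p_M(\theta,0,\gamma)\ge p(\theta,0)+\gamma(1-\varepsilon)\theta$
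for all $\gamma>0$ and all $M$. Now (\ref{pM}) yields
$m(\theta)\ge(1-\varepsilon)\theta$.

Consider small $\theta\ge0$ and $|\beta|\le1$. Divide $V_N$ into unit cubes
$\Delta$, and call two of them adjacent if their closures intersect. Put
$U_\Delta=\exp\{\theta\int_\Delta|\xi+\beta|\}-1\ge0$ and
$T(\beta)=\E\prod_\Delta(1+U_\Delta)$. Expanding the product and using
independence, we have
\[
T(\beta)=\sum_{\mathcal A}\prod_\Gamma w_\Gamma(\beta),\qquad
w_\Gamma(\beta)\df\E\prod_{\Delta\in\Gamma}U_\Delta\ge0,
\]
where $\mathcal A$ runs over all families of cubes and $\Gamma$ over the
connected components of $\mathcal A$. Let $\Gamma$ consist of $k$ cubes, and
let $D$ be the $1/2$-neighborhood of their union, $|D|\le2^dk$. The function
$w_\Gamma$ is even. By (\ref{CM}), it is smooth and
\[
w_\Gamma''(\beta)=\E\big(W(\one_D)^2-|D|\big)\prod_{\Delta\in\Gamma}U_\Delta.
\]
The cubes can be split into $2^d$ classes, in each of which the $U_\Delta$ are
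independent. Thus H\"older's inequality gives $|w_\Gamma''|\le Ck\rho^k$, where
$\rho$ is the supremum over $|\beta|\le1$ of the norm of $U_\Delta$ in
$L_{2^{d+1}}(\PP)$. Hence $|w_\Gamma'(\beta)|\le Ck\rho^k|\beta|$. Clearly,
$\rho\to0$ as $\theta\to0$.

In the derivative $T'(\beta)$, the coefficient of $w_\Gamma'(\beta)$ is a
partial sum of the nonnegative terms of $T(\beta)$. There are at most $N^dC^k$
connected families of $k$ cubes. So, for all sufficiently small $\theta$,
\[
|(\log T)'(\beta)|\le\sum_\Gamma|w_\Gamma'(\beta)|\le CN^d|\beta|.
\]
By (\ref{shift}), $p(\theta,\beta)-p(\theta,0)\le C\beta^2$, and $m(\theta)=0$.

Finally, let $d=1$. The pieces $\omega_j$ of the noise on the intervals
$[j-1/2,j+1/2)$, translated to the origin, are independent with a common law
$\Pi$. We have
\[
\int_j^{j+1}|\xi|=U(\omega_j,\omega_{j+1}),\qquad
\int_j^{j+1}\xi=U'(\omega_j,\omega_{j+1}),
\]
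where $U$ and $U'$ have all exponential moments. The operator $\mathcal T$ on
$L_2(\Pi)$ with the kernel $e^{\theta U+\beta U'}$ is therefore
Hilbert--Schmidt, and it is an entire function of
$(\theta,\beta)\in\mathbf C^2$. The expectation in (\ref{p}) equals
$\langle1,\mathcal T^N1\rangle$. For real parameters the kernel is strictly
positive. Apply Jentzsch's theorem \cite[Theorem V.6.6]{sch} to $\mathcal T$
and its adjoint. It shows that the spectral radius is a positive, algebraically
simple eigenvalue with strictly positive right and left eigenfunctions, and
that the rest of the spectrum has smaller modulus. So $p$ is the logarithm of
this eigenvalue. A simple isolated eigenvalue depends analytically on the
parameters \cite[Chapter VII]{ka}. Thus $p$ is real-analytic and, being even in
$\beta$, has $m\equiv0$.
\end{proof}
\medskip

We now pass to the sample. Put $\varrho(x)=(1+|x|)^b$, so that
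$\int\varrho^{-1}<\infty$ and $\int\varrho f<\infty$. For $g\ge0$ with
$\int\varrho g<\infty$, take a Poisson point process $\mathcal P$ with
intensity $ng$ and define
\[
\zeta_n^g(x)\df\sqrt{h^d/n}\,\Big(\sum_{y\in\mathcal P}K_h(x-y)
-nK_h*g(x)\Big).
\]

\begin{lemma}\label{l7}
For any Borel set $D$ and $0\le\lambda\le\sqrt{nh^d}$,
\[
h^d\log\E\exp\Big\{\frac\lambda{h^d}\int_D|\zeta_n^g|\Big\}\le
C\lambda\Big(\int_D\varrho^{-1}\int_{D^h}\varrho g\Big)^{1/2}
+\lambda^2\int_{D^h}g.
\]
\end{lemma}

\begin{proof}
Let $U$ be the exponent. The variance of $\zeta_n^g(x)$ is $(K^2)_h*g(x)$. By
the Cauchy--Schwarz inequality, $h^d\E U$ is bounded by the first summand on
the right. For $U-\E U$ we use the martingale argument of Yurinskii \cite{y}.
One point changes $U$ by at most $\tau=\lambda/\sqrt{nh^d}\le1$, and only the
points in $D^h$ matter. Represent $\mathcal P$ as a union of $k$ independent
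processes of intensity $ng/k$, the $i$th having $\eta_i$ points in $D^h$. The
$i$th martingale difference of $U$ is at most $\tau(\eta_i+\E\eta_i)$ in
modulus. With $\psi(x)=e^x-1-x$, this gives
\[
\log\E e^{U-\E U}\le k\,\E\psi\big(\tau(\eta_1+\E\eta_1)\big)
\to n\psi(\tau)\int_{D^h}g,\qquad k\to\infty.
\]
It remains to use $\psi(\tau)\le\tau^2$.
\end{proof}

Fix $M$ and a Borel set $B$ with $|\partial B|=0$. For $u\in L_1$, put
\[
Y(u)\df\Big(\|u\|,\ \int_Bu,\ \int_{B^c}u,\ S_{Mh}(u)\Big)\in\R^4.
\]
Each coordinate is $1$-Lipschitz with respect to $\|\cdot\|$. For
$z=(\lambda,\beta_1,\beta_2,\gamma)$, let
$z(x)=(\lambda,\beta_1\one_B(x)+\beta_2\one_{B^c}(x),\gamma)$ and
\[
\Lambda(z)\df\int p_M\big(\sqrt{f(x)}\,z(x)\big)\,dx,\qquad
\Lambda^*(y)\df\sup_z\{\langle z,y\rangle-\Lambda(z)\}.
\]
The function $\Lambda$ is finite and convex, so $\Lambda^*$ has compact level
sets. All large deviation principles (LDP) below have speed $h^{-d}$.

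\begin{lemma}\label{l8}
For every $a\in\R$, the vectors $Y(\zeta_n+af)$ satisfy the LDP in the
hyperplane $\{y\in\R^4:y_2+y_3=a\}$ with the rate function $\Lambda^*-a^2/2$.
\end{lemma}

\begin{proof}
We show first that $Y(\zeta_n^f)$ satisfies the LDP in $\R^4$ with the rate
function $\Lambda^*$. Recall the G\"artner--Ellis theorem
\cite[Theorem 2.3.6]{dz}. If $h^d\log\E\exp\{h^{-d}\langle z,Y_n\rangle\}$ has
a finite limit for all $z$, then the upper bound of the LDP holds with the
Legendre transform of this limit. If the limit is differentiable, then the
lower bound holds too. Our $\Lambda$ need not be differentiable, and we use an
approximation.

Let $g$ take constant positive values on finitely many disjoint cubes and
vanish elsewhere. Let $N\ge2$ be a multiple of $M$. Call a \emph{block} a set
$h(Nj+V_{N-1})$, $j\in\mathbf Z^d$, whose $h$-neighborhood lies in one of
these cubes and does not meet $\partial B$. Let $D$ be the complement of the
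union of the blocks, and $\tilde\zeta_n=\zeta_n^g\one_{D^c}$. The restrictions
of $\tilde\zeta_n$ to the blocks are independent, and $Y(\tilde\zeta_n)$ is the
sum of their contributions. On a block where $g=g_i$, the function
$x\mapsto\tilde\zeta_n(h(Nj+x))$ is distributed as
\[
\sqrt{g_i/\tau}\,\Big(\sum_{y\in\mathcal P_\tau}K(x-y)-\tau\Big),\qquad
x\in V_{N-1},
\]
where $\mathcal P_\tau$ is a Poisson process of constant intensity
$\tau=nh^dg_i\to\infty$. By the central limit theorem in $L_2(V_{N-1})$, it
converges in law to $\sqrt{g_i}\,\xi$. Lemma \ref{l7}, applied to one block,
shows that all exponential moments of its $L_1$-norm stay bounded. Counting the
blocks, we find
\[
h^d\log\E\exp\{h^{-d}\langle z,Y(\tilde\zeta_n)\rangle\}\to
\tilde\Lambda(z)\df\int q_N\big(\sqrt{g(x)}\,z(x)\big)\,dx.
\]
This limit is smooth, so $Y(\tilde\zeta_n)$ satisfies the LDP with the rate
function $\tilde\Lambda^*$.

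Construct the processes with intensities $nf$ and $ng$ with a common part of
intensity $n\min\{f,g\}$. Then
\[
\|\zeta_n^f-\tilde\zeta_n\|\le\|\zeta_n^{(f-g)_+}\|+\|\zeta_n^{(g-f)_+}\|
+\int_D|\zeta_n^g|,
\]
and $\limsup_n\int_{D^h}\varrho g=O(1/N)$ for fixed $g$. Choose $g=g^{(k)}$
with $\int\varrho|f-g^{(k)}|\to0$, and then let $N=N_k\to\infty$ fast enough.
By Lemma \ref{l7} and H\"older's inequality, the corresponding approximations
$\tilde\zeta_{n,k}$ satisfy, for every $\lambda>0$,
\begin{equation}
\lim_{k\to\infty}\limsup_{n\to\infty}h^d\log\E\exp\{\lambda h^{-d}
\|\zeta_n^f-\tilde\zeta_{n,k}\|\}=0.\label{appr}
\end{equation}
We have $\sqrt{g^{(k)}}\to\sqrt f$ in $L_1$ and in $L_2$. Convexity and
(\ref{q}) imply $|p_M(z)-p_M(z')|\le C(1+|z|+|z'|)|z-z'|$. Together with the
second bound in (\ref{q}), this shows that $\tilde\Lambda_k\to\Lambda$
pointwise.

Apply (\ref{H}) with $U=h^{-d}\langle z,Y(\zeta_n^f)\rangle$ and
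$U'=h^{-d}\langle z,Y(\tilde\zeta_{n,k})\rangle$. Bound its right-hand side by
the Cauchy--Schwarz inequality, Lemma \ref{l7} and (\ref{appr}). Letting $n$,
$k$ and $R$ tend to infinity in this order, we get
$h^d\log\E e^U\to\Lambda(z)$. This gives the upper bound. By Wijsman's theorem
\cite[Theorems 7.17 and 11.34]{rw}, the pointwise convergence of the finite
convex functions $\tilde\Lambda_k$ to $\Lambda$ implies that for every $y$
there are $y^{(k)}\to y$ with $\tilde\Lambda_k^*(y^{(k)})\to\Lambda^*(y)$. For
$\varepsilon>0$ and large $k$,
\begin{multline*}
\PP\{|Y(\zeta_n^f)-y|_\infty<3\varepsilon\}\\
\ge\PP\{|Y(\tilde\zeta_{n,k})-y^{(k)}|_\infty<\varepsilon\}
-\PP\{\|\zeta_n^f-\tilde\zeta_{n,k}\|>\varepsilon\}.
\end{multline*}
By (\ref{appr}), the exponential rate of decay of the last term tends to
infinity with $k$. This gives the lower bound.

To return to the sample of size $n$, realize $\zeta_n^f$ by the points
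$X_1,\ldots,X_\eta$, where $\eta$ is an independent Poisson variable with mean
$n$. The variable $\alpha_n=\int\zeta_n^f=\sqrt{h^d/n}\,(\eta-n)$ is
independent of $\zeta_n$. By the G\"artner--Ellis theorem, it satisfies the LDP
with the rate function $x^2/2$. Given $\eta$, the difference
$\zeta_n^f-\zeta_n-\alpha_nK_h*f$ is, up to a sign, the sum of $k=|\eta-n|$
independent terms $\sqrt{h^d/n}\,(K_h(\cdot-X_i)-K_h*f)$. The mean of its norm
is at most $C(\int\varrho f)^{1/2}\sqrt{k/n}$. By the bounded differences
inequality \cite{mc}, the norm exceeds its mean by $\varepsilon$ with
probability at most $\exp\{-\varepsilon^2n/(2kh^d)\}$. If $|\alpha_n|\le A$,
then $k/n\le A/\sqrt{nh^d}\to0$. As $\|K_h*f-f\|\to0$, we obtain, for all
$A,\varepsilon>0$,
\begin{equation}
h^d\log\PP\{\|\zeta_n^f-\zeta_n-\alpha_nf\|>\varepsilon,\ |\alpha_n|\le A\}
\to-\infty.\label{dep}
\end{equation}
Write $Y_n=Y(\zeta_n+af)$ and $\pi_n=\PP\{|\alpha_n-a|\le\varepsilon\}$. Let
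$\mathcal F$ be a closed subset and $y$ a point of the hyperplane. By
independence, up to the probability in (\ref{dep}),
\begin{gather*}
\pi_n\,\PP\{Y_n\in\mathcal F\}\le
\PP\{Y(\zeta_n^f)\in\mathcal F^{2\varepsilon}\},\\
\PP\{|Y(\zeta_n^f)-y|_\infty<\varepsilon/2\}\le
\pi_n\,\PP\{|Y_n-y|_\infty<3\varepsilon\}.
\end{gather*}
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
The properties of $p$ and $L$ follow from Lemma \ref{l2}. By (\ref{L3}), the
maximum in (\ref{I}) is attained. So $I_a$ is finite and convex, and hence
continuous. Since $\Lambda$ is finite and
$\Lambda(\lambda,\beta,\beta,0)=L(\lambda,\beta)$, Fenchel duality gives
\[
\inf\{\Lambda^*(y):y_1\ge t,\ y_2+y_3=a\}=I_a(t)+a^2/2.
\]
Lemma \ref{l8} and the continuity of $I_a$ now yield the asymptotics of the
tail. By (\ref{L1}), $\Lambda^*(y)-a^2/2\ge(y_1-t_a)^2/2$ on the hyperplane.
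This gives the lower bound for $I_a$ and the convergence in probability. The
means converge as well, because, by the bounded differences inequality, for any
nonrandom $u\in L_1$,
\begin{equation}
\PP\big\{\big|\,\|\zeta_n+u\|-\E\|\zeta_n+u\|\,\big|\ge\varepsilon\big\}
\le2e^{-\varepsilon^2/(2h^d)}.\label{mcd}
\end{equation}
The lemma is proved.
\end{proof}

In the remaining proofs, one-sided derivatives of convex functions are taken
under the integral sign by monotone convergence. In particular,
$\nu_\lambda(\R^d)$ is the right derivative of $L(\lambda,\cdot)$ at zero.

\begin{proof}[Proof of Theorem \ref{t2}]
Let $t>t_0$ and $\lambda=\lambda_t$. We use Lemma \ref{l8} with $a=0$.

Suppose first that $\nu_\lambda(\R^d)=0$. Given $\varepsilon>0$, choose
$\gamma>0$ with $L(\lambda,\gamma)<L(\lambda)+\gamma\varepsilon$. By
(\ref{q}), (\ref{pM}) and Fatou's lemma, we also have
$\Lambda(\lambda,0,0,\gamma)<L(\lambda)+\gamma\varepsilon$ for all large $M$.
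On the closed set $\{y_1\ge t,\ y_4\ge\varepsilon\}$ we then have
\[
\Lambda^*(y)\ge\lambda t+\gamma\varepsilon-\Lambda(\lambda,0,0,\gamma)>I_0(t).
\]
Hence $t$ is disordered. In view of Theorem \ref{t3}, this proves (i).

If $f$ is bounded, Theorem \ref{t3} provides a $\lambda'>0$ such that
$\nu_\lambda=0$ for $\lambda\le\lambda'$. By (\ref{L2}),
$t'=L(\lambda')/\lambda'>t_0$. The ratio $L(\lambda)/\lambda$ is nondecreasing,
so $\lambda_t<\lambda'$ for $t_0<t<t'$. These levels are therefore disordered.

Now let $d\ge2$ and $0<\varepsilon<1$. By Lemma \ref{l6}, for every $M$,
\[
\int\sqrt f\;m_M(\lambda\sqrt f)\ge v(t)\df(1-\varepsilon/2)\,\lambda\,
\PP\big\{\lambda\sqrt{f(X)}\ge\theta_2(\varepsilon/2)\big\}.
\]
If $v<v(t)$, then for every $M$ there is a $\gamma>0$ with
$\Lambda(\lambda,0,0,-\gamma)<L(\lambda)-\gamma v$. On the set
$\{y_1\ge t,\ y_4\le v\}$ we get
\[
\Lambda^*(y)\ge\lambda t-\gamma v-\Lambda(\lambda,0,0,-\gamma)>I_0(t).
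\]
So $t$ is ordered whenever $v(t)>0$. For $\|f\|_\infty=\infty$ this holds for
all $t>t_0$, which completes the proof of (iii). For arbitrary $f$, Lemma
\ref{l1} and (\ref{L3}) give
$(t-t_0)^2/2\le I_0(t)\le\lambda t-\lambda^2/2$, whence
$(\lambda_t-t)^2\le2tt_0$. Thus $\lambda_t/t\to1$ and
$v(t)/t\to1-\varepsilon/2$ as $t\to\infty$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
The convex function $p(\cdot,0)$ is differentiable outside a countable set, and
the law of $f(X)$ has no atoms. Hence $L(\lambda)$ is differentiable for
$\lambda\ne0$. By (\ref{L1}) and convexity, $L'(0)=t_0$. A differentiable
convex function is continuously differentiable. Put
$\lambda_*=\theta_*\|f\|_\infty^{-1/2}$. If $\lambda_*>0$, then
$t_*\ge L(\lambda_*)/\lambda_*>t_0$ by (\ref{L2}).

As $\lambda_t$ is the smallest solution of $L'(\lambda)=t$, we have $t\le t_*$
if and only if $\lambda_t\le\lambda_*$. By the assumption on $f(X)$ and the
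definition of $\theta_*$, the latter is equivalent to $\nu_{\lambda_t}=0$. In
this case $t$ is disordered, by the previous proof. In the opposite case the
absolutely continuous measure $\nu_{\lambda_t}$ is divided into two positive
parts by some hyperplane.

Write $\lambda=\lambda_t$. If $v>\nu_\lambda(B)$, then, for small $\beta>0$, on
the set $\{y_1\ge t,\ y_2\ge v\}$ we have
\[
\Lambda^*(y)\ge\lambda t+\beta v-\Lambda(\lambda,\beta,0,0)
=I_0(t)+\beta(v-\nu_\lambda(B))+o(\beta)>I_0(t).
\]
If $v>\nu_\lambda(B^c)$, we use $y_3=-y_2$ and the point $(\lambda,0,-\beta,0)$
in the same way. This settles the case $v>v_*$.

Let $v<v_*$. Convexity and evenness of $p$ give
\[
\Lambda(\lambda,\beta_1,\beta_2,0)\ge L(\lambda)+|\beta_1|\,\nu_\lambda(B)
+|\beta_2|\,\nu_\lambda(B^c).
\]
So $(v_*,-v_*)$ is a subgradient of this function of $(\beta_1,\beta_2)$ at
zero. By the Hahn--Banach theorem, it extends to a subgradient
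$y^*=(y_1^*,v_*,-v_*,y_4^*)$ of $\Lambda$ at $(\lambda,0,0,0)$. Necessarily
$y_1^*=L'(\lambda)=t$, and hence
$\Lambda^*(y^*)=\lambda t-L(\lambda)=I_0(t)$. Since $I_0(t+1)<\infty$, the
hyperplane $y_2+y_3=0$ contains a point $y'$ with $y_1'>t$ and
$\Lambda^*(y')<\infty$. For small $\varepsilon>0$, the point
$(1-\varepsilon)y^*+\varepsilon y'$ lies in the relatively open set
$\{y_1>t,\ y_2>v\}$ of this hyperplane. By convexity, the infimum of
$\Lambda^*$ over this set is at most $I_0(t)$. The lower bound of Lemma
\ref{l8} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
Let $d\ge2$. Taking $\beta=0$ in (\ref{I}), we see that
$I_a(t)+a^2/2\ge I_0(t)$. Let the maximum in (\ref{I}) be attained at
$(\lambda,\beta)$. By (\ref{L3}), $I_a(t)\le\lambda t$, so $\lambda\to\infty$
as $t\to\infty$. By Theorem \ref{t3} and dominated convergence,
$\nu_\lambda(\R^d)/\lambda\to1$. For large $t$ we thus have
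\[
L(\lambda,\beta)\ge L(\lambda)+|\beta|\,\nu_\lambda(\R^d)
\ge L(\lambda)+\beta a,
\]
and $I_a(t)+a^2/2\le I_0(t)$. This proves (\ref{pin}).

Suppose that $0\le a<a'$ and that both $I_a$ and $I_{a'}$ are real-analytic on
their half-lines. The function $\mu(\cdot)$ is even and convex, so
$t_a\le t_{a'}$. By (\ref{pin}) and analytic continuation, $I_a+a^2/2$ and
$I_{a'}+a'^2/2$ coincide on $(t_{a'},\infty)$. By continuity,
$I_a(t_{a'})+a^2/2\ge a'^2/2$. Hence there are $\lambda\ge0$ and $\beta\ge0$
such that
\[
\lambda t_{a'}+\beta a-L(\lambda,\beta)\ge a'^2/2.
\]
For $\lambda=0$, the left-hand side is at most $a^2/2$. For $\lambda>0$, by
(\ref{L2}) with $a'$ in place of $a$, it is strictly less than
$\beta(a-a')+a'^2/2\le a'^2/2$. In both cases we have a contradiction.

Let $d=1$ and let $f$ be continuous with compact support. By Theorem \ref{t3},
$L$ is real-analytic on $\R^2$, and its Hessian matrix is
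\[
\int f(x)\,p''\big(\lambda\sqrt{f(x)},\beta\sqrt{f(x)}\big)\,dx.
\]
The matrix $p''(0,0)$ is diagonal by evenness, and its diagonal entries are
positive by Lemma \ref{l3}. So the integrand, which is always positive
semidefinite, is positive definite on the nonempty open set where $f$ is
positive and small enough. Thus the Hessian of $L$ is positive definite
everywhere. For $t>t_a$ we have $I_a(t)>0$, so the maximum in (\ref{I}) is
attained at a point with $\lambda>0$. This point is the unique solution of
$\nabla L(\lambda,\beta)=(t,a)$. By the inverse function theorem, it depends
analytically on $t$, and so does $I_a(t)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Let $\tilde f(x)=\prod_j\frac\pi2\cos\pi x_j$ for all $x\in\R^d$. By the
symmetry of $K$, we have $K_h*\tilde f=\kappa_h\tilde f$, where
$\kappa_h=\int K(u)\prod_j\cos(\pi hu_j)\,du>0$. Moreover,
\[
a_n\df\sqrt{nh^d}\,(1-\kappa_h)\to a\df\frac{\pi^2\sqrt c}2\int|u|^2K(u)\,du.
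\]
Write $\sqrt{nh^d}\,(f_n-f)=\zeta_n-a_nf+g_n$, where
$g_n=\sqrt{nh^d}\,(K_h*f-\kappa_hf)$. The function $g_n$ has integral $a_n$
and vanishes outside the $h$-neighborhood $D_n$ of the boundary of the cube
$[-1/2,1/2]^d$.

Let $h$ be small. If $x\in D_n$ is farther than $3h$ from all
$(d-2)$-dimensional faces of the cube, then $f=\max\{\tilde f,0\}$ in the
$h/2$-neighborhood of $x$, and hence $g_n(x)\ge0$. The rest of $D_n$ is empty
for $d=1$ and has measure $O(h^2)$ otherwise. There
$g_n=O(h\sqrt{nh^d})=O(1/h)$, because $f$ is Lipschitz. Consequently
$\|g_n\|\to a$, and
\[
\Big|\sqrt{nh^d}\,\|f_n-f\|-a-\|\zeta_n-af\|\Big|
\le2\int_{D_n}|\zeta_n|+o(1)
\]
with a nonrandom $o(1)$. By Lemma \ref{l7},
$h^d\log\PP\{\int_{D_n}|\zeta_n^f|>\varepsilon\}\to-\infty$ for every
$\varepsilon>0$. The same is true of $\zeta_n$ by (\ref{dep}), since the event
$\{|\alpha_n|\le1\}$ is independent of $\zeta_n$ and its probability tends to
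one. Lemma \ref{l1} and (\ref{mcd}) now give
$\sqrt{nh^d}\,\E\|f_n-f\|\to a+t_a$ and
\[
J_c(u)=I_a\big(u(a+t_a)-a\big).
\]
Here we used $I_{-a}=I_a$ and $t_{-a}=t_a$. Different values of $c$ give
different values of $a$, and it remains to apply Theorem \ref{t5}.
\end{proof}

We conclude with two illustrations of Theorems \ref{t2} and \ref{t4}. In both
of them $K$ is any kernel satisfying (\ref{K}).
\medskip

\noindent{\bf Example 1.} Let $f$ be the standard normal density in $\R^2$.
Then $f(X)$ is uniformly distributed on $(0,1/(2\pi))$, and Theorem \ref{t4}
applies. Passing to polar coordinates, we find
\[
L(\lambda)=4\pi\int_0^{\lambda/\sqrt{2\pi}}p(\theta,0)\,\frac{d\theta}\theta,
\qquad t_0=2\sqrt{2\pi}\,\mu,\qquad
\frac{t_*}{t_0}=\frac{p(\theta_*,0)}{\mu\,\theta_*}>1.
\]
For $t>t_*$, the measure $\nu_{\lambda_t}$ is nonzero, rotation invariant, and
concentrated on the disc
\[
|x|^2\le4\log\frac{\lambda_t}{\sqrt{2\pi}\,\theta_*}.
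\]
Thus a displacement of mass with no additional exponential cost is possible
across any line through the origin. It is not possible across a line which
misses this disc.
\medskip

\noindent{\bf Example 2.} Let $d\ge2$ and let $f(x)$ be proportional to
$|x|^{-\alpha}(1+|x|)^{-\alpha'}$, where $0\le\alpha<d$ and
$\alpha+\alpha'>2d$. This is a multivariate counterpart of the densities with
power-type tails and poles considered in \cite{z2}. The moment condition in
(\ref{h}) holds. So does the condition of Theorem \ref{t4}, because $f$ is a
function of $|x|$ with a negative continuous derivative on $(0,\infty)$. If
$\alpha=0$, then $t_*>t_0$, all levels in $(t_0,t_*]$ are disordered, and all
large levels are ordered. If $\alpha>0$, then $t_*=t_0$ and every level $t>t_0$
is ordered. So an arbitrarily weak pole removes the disordered range
altogether. For $d=1$, by contrast, all levels are disordered, whether or not
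there is a pole.

\end{document}
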